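\documentclass[aps,preprint,tightenlines]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\av}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Absence of Long Range Order at Positive Temperature in the Large $N$
Short Range Gaussian Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Edwards-Anderson model on the $d$-dimensional cubic lattice is studied with
the number $N$ of spin components sent to infinity before the volume. For
independent Gaussian couplings, and for a class of other symmetric densities, it
is proved that there is no long range spin glass order in any dimension at any
positive temperature. The mean square correlation at distance $R$ is at most
$R^{-1}$ times a power of $\log R$. In three dimensions, generalized Bose
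condensation is excluded at every positive temperature for the densities in this
class which behave as $|J|^{\alpha-1}$ near zero with $\alpha\le 1/6$. These
include Gaussian couplings with an arbitrarily small fraction of the bonds
weakened, but not the Gaussian law itself. For the whole class, the mean square
domain wall free energy at positive temperature is at most $L^{d-3}$ times a
power of $\log L$. Nearest neighbor correlations in periodic systems converge in
the thermodynamic limit at all temperatures, including zero.
\end{abstract}
\maketitle

\section{Introduction}
When the number $N$ of spin components is sent to infinity at fixed volume $V$,
a spin glass reduces to a set of self-consistency equations with one Lagrange
multiplier per site \cite{bm}. Hastings \cite{hastings} gave a proof that the
solution is unique, and argued that in the infinite range model the spins
condense into a number $k$ of modes of order $V^{2/5}$. This generalized Bose
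condensation was confirmed numerically \cite{am}, and the $V^{2/5}$ law for the
ground state has recently been proved \cite{eh}. Hastings also raised the hope
that the large $N$ limit would give results in finite dimensions which are out
of reach at finite $N$. The infinite range arguments, however, use the rotation
invariance of the random coupling matrix, which a lattice does not have.

The finite dimensional model has been studied by numerical and perturbative
methods. Lee, Dhar and Young \cite{ldy} argued that it has no long range order,
with a mean square correlation that falls off as a power of the distance even
below a transition temperature. In three dimensions the transition temperature
appears to vanish \cite{morris,ldy}. The measured stiffness exponent is negative
for $2\le d\le5$ \cite{ly}, and a lower critical dimension of $8$ has been
proposed \cite{viana}. We know of no earlier proof of any of these statements
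for $d\ge3$, where the Mermin-Wagner argument \cite{mw} does not apply. Here we
prove the absence of long range order, with a power law bound, in every
dimension and at every positive temperature.

The Hamiltonian is that of Edwards and Anderson \cite{ea},
\be
\mathcal H=-\sum_{i<j}J_{ij}\,\phi_i\cdot\phi_j,\qquad
\phi_i\in\mathbb R^N,\quad |\phi_i|^2=N,
\ee
at temperature $T=1/\beta$. We write $G_{ij}$ for the limit of
$\langle\phi_i\cdot\phi_j\rangle/N$ as $N\to\infty$ in a finite system, and $-F$
for the limiting free energy per component. The nearest neighbor couplings are
independent, with density
\be
\label{density}
p(t)=|t|^{\alpha-1}w(|t|),\qquad 0<\alpha\le1 .
\ee
We assume that $w$ is bounded, that it is bounded away from zero on some
interval $[0,t_0]$, and that
\be
\label{tail}
w(t+u)\le Ce^{-cu}w(t)\qquad\text{for all }t,u\ge0 .
\ee
These assumptions are in force throughout. The centered Gaussian, uniform and
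two-sided exponential laws satisfy them with $\alpha=1$. We put
\be
m=2d\alpha .
\ee

To allow general boundary conditions, let $B_R(x)$ be the lattice cube of radius
$R$ about $x$. We say that a finite system {\it contains} a cube $B$ if three
conditions hold. The sites of $B$ are sites of the system. The nearest neighbor
couplings inside $B$ have density $p$ and are independent of each other and of
all remaining couplings. The interior sites of $B$ have no other bonds. The
remaining couplings are arbitrary, so free, periodic and antiperiodic boundary
conditions are all included. The main result is the following.

\begin{theorem}
\label{decay}
Let $d\ge1$ and $T>0$. There is a constant $C=C(d,p,T)$ such that, for $R\ge2$,
any system containing $B_R(x)$, and any site $y$ outside this cube,
\be
\av\, G_{xy}^2\le C\,\frac{(\log R)^m}{R}.
\ee
\end{theorem}

This has a consequence for the analogue of $k$ at positive temperature. In a
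periodic system of side $L$ with $d\ge2$, with probability tending to one, at
least $L/(\log L)^{m+1}$ modes are needed to carry any fixed fraction of the
spin weight.

A condensate spread over that many modes is still possible, and this is the kind
of spin glass phase found in the infinite range model. Let $E_\mu$ be the
eigenvalues of $TG^{-1}$ in the periodic system, where $V=L^d$. The condensate
fraction, which is the order parameter of reference \cite{am}, and the
integrated density of states are
\be
q=\lim_{\epsilon\downarrow0}\,\limsup_{L\to\infty}\,
\av\,\frac TV\sum_{E_\mu\le\epsilon}\frac1{E_\mu},\qquad
n_L(E)=\frac1V\,\av\,\#\{\mu:E_\mu\le E\}.
\ee

\begin{theorem}
\label{cond}
Let $d\ge2$ and $T>0$. If $q>0$, there are $c>0$ and a sequence of sizes along
which, for all small $E$,
\be
\label{dos}
\liminf n_L(E)\ge c\,E^{(d-1)/2}\,|\log E|^{-m}.
\ee
If $d=3$ and $\alpha\le1/6$, then $q=0$ for every $T>0$.
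\end{theorem}

There are laws with $\alpha=1/6$ arbitrarily close to the Gaussian. Fix any
$\eta>0$, draw Gaussian couplings, and multiply each coupling of magnitude less
than $\eta$ by $(|J|/\eta)^5$. This changes a fraction $O(\eta)$ of the bonds,
each by less than $\eta$, and the resulting three dimensional model has no
condensed phase at positive temperature. For the Gaussian law itself our
argument falls short of $q=0$ by a power of a logarithm. It shows that a
condensate would force the integrated density of states to be at least
$cE|\log E|^{-6}$, which excludes the $E^{3/2}$ law of the infinite range model.

The same method controls the effect of boundary conditions.

\begin{theorem}
\label{wall}
Let $d\ge1$ and $T>0$. For a system of side $L\ge8$, let $F^{\rm P}$ and
$F^{\rm AP}$ correspond to periodic boundary conditions and to boundary
conditions antiperiodic in one direction. Then
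\be
\av\,(F^{\rm P}-F^{\rm AP})^2\le C(d,p,T)\,L^{d-3}(\log L)^m .
\ee
\end{theorem}

Thus the stiffness exponent at positive temperature is at most $(d-3)/2$. In
particular it is not positive for the Gaussian model in three dimensions.

\begin{theorem}
\label{unique}
Let $d\ge1$, $0\le T\le T_0$ and $\gamma=2\alpha/(3m+6)$. Suppose that two
systems contain $B_{2R}(x)$ and share the couplings inside it, and that these
are independent of all other couplings of the pair. Then the average of
$\av|G_e-G'_e|$ over the bonds $e$ in $B_R(x)$ is at most
$C(d,p,T_0)R^{-\gamma}$. If periodic systems of increasing size are built from
one realization of the couplings on $\mathbb Z^d$, then for each bond $e$ the
correlation $G_e$ converges in $L^1$ as $L\to\infty$.
\end{theorem}

In other words, boundary conditions chosen independently of the couplings cannot
produce incongruent states \cite{hf}, and the bond correlations show no chaotic
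size dependence \cite{ns}.

The proof of theorem \ref{decay} compares two facts. Gauge symmetry makes
$G_{xy}$ odd in each of about $R$ disjoint sets of couplings, so its sensitivity
to the couplings is at least of order $R$ times its mean square. This mechanism
was used by Chatterjee \cite{chatterjee} to prove disorder chaos in the Ising
model, and was extended by Chen, Kim and Sen \cite{cks}. The new ingredient is
that at large $N$ the sensitivity is bounded, up to logarithms, independently of
the volume. An exact identity bounds the response to changes in the lengths of
the spins. Such changes do not alter the sign of any coupling, but they can
shrink a spin to zero length, and then the signs of its couplings no longer
matter.

Section II recalls the self-consistency equations. Section III gives the bound
for changes of length, and section IV converts it into a bound on the effect of
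removing a site. Theorems \ref{decay} and \ref{cond} are proved in sections V
and VI. Section VII compares the Lagrange multipliers of two systems, and
sections VIII and IX deduce theorems \ref{wall} and \ref{unique}. Section X
lists what remains open. Two appendices supply the analysis used in section IV.

As to notation, $\av$ is the average over couplings and $|x|$ is the maximum
norm. Inequalities between symmetric matrices are meant as quadratic forms, and
a function of the site is identified with a diagonal matrix. The constants $C$
and $c$ may change from line to line. Unless stated otherwise they depend only
on $d$, $p$ and $T$.

\section{Self-consistency on the Lattice}
We begin with facts that hold for any symmetric matrix $J$ with zero diagonal.
For $N\ge V$, the matrix $X_{ij}=\phi_i\cdot\phi_j/N$ formed from independent
uniform spins has density proportional to $(\det X)^{(N-V-1)/2}$ on the positive
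definite matrices with unit diagonal. Laplace's method gives
\be
\label{var}
F=\max_{X>0,\;X_{ii}=1}\ \frac12\bigl[\Tr(JX)+T\log\det X\bigr],
\ee
and $G$ is the maximizer. The functional is strictly concave, so $G$ is the
unique solution of
\be
\label{selfcon}
G=TH^{-1},\qquad H=\lambda-J>0,\qquad G_{ii}=1,
\ee
with $\lambda$ diagonal. By the implicit function theorem it is smooth in $J$.
Since $G$ is a Gram matrix of unit vectors, $|G_{ij}|\le1$. The function $F$ is
convex in $J$, and $\partial F/\partial J_{ij}=G_{ij}$, where $J_{ij}=J_{ji}$ is
counted as one variable.

A gauge transformation $J_{ij}\to\sigma_i\sigma_jJ_{ij}$, with $\sigma_i=\pm1$,
leaves $F$ and $\lambda$ unchanged and multiplies $G_{ij}$ by
$\sigma_i\sigma_j$.

For each site define
\be
s_i=\sum_j|J_{ij}|,\qquad D_i=\sum_jJ_{ij}\frac{\partial}{\partial J_{ij}}.
\ee
The operator $D_i$ scales all couplings at $i$ together, which is equivalent to
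changing the length of that spin. The diagonal of the equation $HG=T$ gives
\be
\label{DF}
D_iF=\sum_jJ_{ij}G_{ij}=\lambda_i-T,\qquad \lambda_i\le T+s_i .
\ee

At $T=0$ the ground states are the maximizers of $\frac12\Tr(JX)$ over $X\ge0$
with unit diagonal, and $F$ tends to this maximum as $T\downarrow0$. Suppose
that the coupling of a bond $e$ has a density, given the other couplings. By
convexity the maximum is then almost surely differentiable in $J_e$. Where it is
differentiable, all ground states have the same value of $X_e$, namely the
derivative, and $G_e$ tends to this value as $T\downarrow0$. This defines $G_e$
at zero temperature. In what follows $T>0$ unless stated otherwise.

\section{Response to Changes in Spin Length}
Here we show that every correlation function has a bounded gradient with respect
to the lengths of the spins. No randomness is involved.

\begin{lemma}
\label{lip}
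For every $J$ and every pair of sites $x,y$,
\be
\sum_i\frac{(D_iG_{xy})^2}{1+\beta s_i}\le4 .
\ee
\end{lemma}

To prove this, give the real symmetric matrices the Euclidean norm
$\|A\|_G^2=\Tr(GAGA)$. Let $a$ be a function of the site, and let a dot denote
$\sum_ia_iD_i$. Then $\dot J=aJ+Ja$ and $\dot G=-\beta G\dot HG$. The columns of
$G^{1/2}$ are unit vectors, so
\be
|\dot G_{xy}|\le\beta\|\dot H\|_G .
\ee
The diagonal of $\dot G$ vanishes, which says that $\dot H$ is orthogonal in
this norm to every diagonal matrix. Also $\dot H=\dot\lambda-aJ-Ja$ differs from
$aH+Ha$ by a diagonal matrix. Hence $\|\dot H\|_G\le\|aH+Ha\|_G$.

The last norm can be computed exactly. Since $GH=T$, we have
$\beta G(aH+Ha)=a+GaG^{-1}$, and
\be
\Tr(aGaH)=\sum_{i,j}a_ia_jG_{ij}H_{ij}
=T\sum_ia_i^2+\sum_{i<j}J_{ij}G_{ij}(a_i-a_j)^2 .
\ee
It follows that
\be
\beta^2\|aH+Ha\|_G^2=4\sum_ia_i^2+2\beta\sum_{i<j}J_{ij}G_{ij}(a_i-a_j)^2
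\le4\sum_i(1+\beta s_i)a_i^2 .
\ee
The large eigenvalues of $G$ have dropped out. We have shown that
\be
\Bigl(\sum_ia_iD_iG_{xy}\Bigr)^2\le4\sum_i(1+\beta s_i)a_i^2,
\ee
and the choice $a_i=D_iG_{xy}/(1+\beta s_i)$ proves the lemma.

\section{Removing a Site}
The next step is to pass from an infinitesimal change of length to the removal
of a site. For a function $f$ of the couplings, let $f^{(i)}$ be its value when
all couplings at $i$ are set to zero. Write these couplings as
$J_{ij}=s\,\omega_j$ with $\sum_j|\omega_j|=1$. With $\omega$ and all other
couplings fixed, $f$ is a function of $s$, and
\be
D_if=s\,\partial_sf,\qquad f^{(i)}=f|_{s=0}.
\ee
Small values of $s$ are rare, so an average of $(D_if)^2$ says little about
them directly. We will reach them by analytic continuation, using the following
lemma, which is proved in appendix A.

\begin{lemma}
\label{analytic}
For any $\omega$ and any values of the other couplings, every entry of $G$
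extends to a holomorphic function of $s$ in the disc $|s|<T/12$, with modulus at
most $4/3$.
\end{lemma}

The radius does not depend on the volume or on the gap of $H$. The continuation
then costs only a logarithm, as expressed by part (b) of the next lemma, which
is proved in appendix B.

\begin{lemma}
\label{onesite}
Let site $i$ have exactly $2d$ bonds, whose couplings have density $p$ and are
independent of each other and of all other couplings. Let $f$ be a continuously
differentiable function of the couplings, and put
\be
\mathcal E_i(f)=\av\,\frac{(D_if)^2}{1+s_i}.
\ee
{\rm(a)} If $|\partial_sf|\le2$, then for $0<\epsilon\le t_0$, with $C=C(d,p)$,
\be
\label{crude}
\av\,(f-f^{(i)})^2\le C\bigl[\epsilon^2+\epsilon^{-m}\mathcal E_i(f)\bigr].
\ee
{\rm(b)} Suppose that $f$ is even in $s$, and that $\partial_sf$ extends
holomorphically to $|s|<T/24$ with modulus at most $M$. Then for every integer
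$n\ge1$, with $C=C(d,p,T)$,
\be
\label{fine}
\av\,(f-f^{(i)})^2\le Cn^m\bigl[\mathcal E_i(f)+M^2\,16^{-n}\bigr].
\ee
\end{lemma}

The map $s\to-s$ is the gauge transformation at $i$. So $F$ is even in $s$, and
so is $G_{xy}$ when $i\ne x,y$. By lemma \ref{analytic} and Cauchy's estimate,
part (b) applies to such a $G_{xy}$ with $M=32\beta$. Since
$\partial_sF=\sum_j\omega_jG_{ij}$, both parts apply to a difference of two free
energies, with $M=8/3$.

\section{Decay of Correlation Functions}
We now bring in the symmetry of the couplings and prove theorem \ref{decay}. The
following lemma is a version, for signs, of the gauge argument of reference
\cite{chatterjee}. Its proof is the usual proof of the Efron-Stein inequality.

\begin{lemma}
\label{gauge}
Let $S_1,\dots,S_\ell$ be disjoint sets of lattice bonds, whose couplings are
symmetric and independent of each other and of all other couplings. Let $A$ be a
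set of sites containing an endpoint of each of these bonds. Suppose that $f$ is
square integrable, and changes sign when all the couplings in any one set $S_r$
are reversed. Then
\be
\ell\;\av f^2\le2d\sum_{i\in A}\av\,(f-f^{(i)})^2 .
\ee
\end{lemma}

Let $\Pi_e$ be the average over the sign of $J_e$. These operators are commuting
orthogonal projections in $L^2$, so
$1-\prod_{e\in S_r}\Pi_e\le\sum_{e\in S_r}(1-\Pi_e)$. The product annihilates
$f$, and therefore
\be
\av f^2\le\sum_{e\in S_r}\av\,(f-\Pi_ef)^2 .
\ee
If $i$ is an endpoint of $e$, then $f^{(i)}$ does not depend on $J_e$, and so
$\av(f-\Pi_ef)^2\le\av(f-f^{(i)})^2$. Summing over $r$ uses each site at most
$2d$ times. This proves the lemma.

For theorem \ref{decay}, take $f=G_{xy}$. For $r=1,\dots,R-1$, let $S_r$ be the
set of bonds leaving $B_r(x)$. Reversing $S_r$ is the gauge transformation on
$B_r(x)$, which contains $x$ and not $y$, so it changes the sign of $f$. We may
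take $A=B_{R-1}(x)\setminus\{x\}$. Lemma \ref{gauge} and equation (\ref{fine})
give
\be
(R-1)\,\av\,G_{xy}^2\le
Cn^m\Bigl[\sum_{i\in A}\mathcal E_i(G_{xy})+(2R)^d\,16^{-n}\Bigr].
\ee
By lemma \ref{lip} the sum is at most $4(1+\beta)$. With
$n=\lceil d\log 2R\rceil$ the second term is at most one. This proves theorem
\ref{decay}.

In a periodic system with $d\ge2$, apply the theorem with $R=|x-y|-1$ when
$|x-y|\ge3$, and sum over $y$. The result is
\be
\label{chi}
\sum_{y:\,|x-y|\le R}\av\,G_{xy}^2\le CR^{d-1}(\log R)^m\qquad(R\ge2),
\ee
uniformly in $L$. In particular $V^{-2}\av\,\Tr\,G^2\le C(\log L)^m/L$. The
eigenvalues of $G$ are the occupations of the modes, and they sum to $V$. If $k$
of them sum to at least $\delta V$, then $k\ge\delta^2V^2/\Tr\,G^2$. By Markov's
inequality, every such set of modes has
\be
k\ge\frac{L}{(\log L)^{m+1}},
\ee
except on an event of probability at most $C/(\delta^2\log L)$.

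\section{Condensation and the Density of States}
In this section we prove theorem \ref{cond}. The argument is of Mermin-Wagner
type. A condensate can be localized to regions of size $R$ at an energy cost of
order $R^{-2}$. By equation (\ref{chi}) it must occupy about $R$ modes or more
in each region. This extra factor of $R$ in the number of low energy states
moves the marginal dimension from two to three.

Write $\tau(A)=V^{-1}\av\,\Tr A$, and suppose that $q>0$. By the definition of
$q$ there are sizes $L_j\to\infty$ and energies $\epsilon_j\to0$ such that the
matrix $Q=G\,\mathbf 1(H\le\epsilon_j)$, in the system of size $L_j$, satisfies
\be
0\le Q\le G,\qquad \tau(Q)\to q,\qquad \tau(HQ)\le\epsilon_j .
\ee
In particular $|Q_{xy}|\le1$.

Fix $R\ge2$ and let $j$ be large. Let $\zeta(x)$ be proportional to
$(R-|x|)_+$, with $\sum_x\zeta(x)^2=1$, and put
\be
\Phi_{xy}=\sum_z\zeta(x-z)\zeta(y-z).
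\ee
This matrix is positive semidefinite with unit diagonal. Its entries lie in
$[0,1]$ and vanish for $|x-y|>2R$. For neighboring sites,
$1-\Phi_{xy}=\frac12\sum_z[\zeta(x-z)-\zeta(y-z)]^2\le CR^{-2}$. Let a tilde
denote the entrywise product with $\Phi$. By Schur's product theorem,
$0\le\tilde Q\le\tilde G$. Also $\tau(\tilde Q)=\tau(Q)$, and
\be
\tau(H\tilde Q)=\tau(HQ)+\frac1V\,\av\sum_{x,y}J_{xy}Q_{xy}(1-\Phi_{xy})
\le\epsilon_j+C_1R^{-2}.
\ee

Given a small $E$, choose $R=\lceil(2C_1/qE)^{1/2}\rceil$, and let
$P=\mathbf 1(H\le E)$. Since $1-P\le H/E$,
\be
\liminf_j\tau(P\tilde Q)\ge q-\frac{C_1}{ER^2}\ge\frac q2 .
\ee
On the other hand, the Cauchy-Schwarz inequality and equation (\ref{chi}) give
\be
\tau(P\tilde Q)^2\le\tau(P\tilde G)^2\le\tau(P)\,\tau(\tilde G^2)
\le C\,n_{L_j}(E)\,R^{d-1}(\log R)^m .
\ee
These two bounds give equation (\ref{dos}), with $c$ depending also on $q$.

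The constraint $\Tr\,G=V$ is the sum rule
\be
\int_0^\infty n_L(E)\,\frac{dE}{E^2}=\tau(H^{-1})=\beta .
\ee
For $d=3$, Fatou's lemma and equation (\ref{dos}) would make
$E^{-1}|\log E|^{-m}$ integrable at zero. This is false when $m=6\alpha\le1$. So
$q=0$ in that case, and theorem \ref{cond} is proved.

\section{Lagrange Multipliers and Boundary Conditions}
For the remaining two theorems we need a counterpart of lemma \ref{lip} in which
the perturbation is a change of boundary conditions. It is an inequality of
Caccioppoli type, and again it holds for each choice of couplings.

\begin{lemma}
\label{cacc}
Let two systems contain a cube $B$ and share the couplings inside it. If $\zeta$
is supported on the interior sites of $B$, then
\be
\sum_i\frac{\zeta_i^2(\lambda_i-\lambda_i')^2}{T+2s_i}\le6\,\Gamma,\qquad
\Gamma=\sum_{i<j}|J_{ij}|(\zeta_i-\zeta_j)^2 .
\ee
\end{lemma}

To see this, regard $\zeta$ as a diagonal matrix with rows indexed by the first
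system and columns by the second, and put $W=\zeta H'-H\zeta$. The nonzero
entries of $W$ have both indices in $B$, and are
\be
W_{ii}=\zeta_i(\lambda_i'-\lambda_i),\qquad W_{ij}=J_{ij}(\zeta_j-\zeta_i).
\ee
We have $\beta GWG'=G\zeta-\zeta G'$. The diagonal of this matrix vanishes,
because the spins have the same length in both systems. The multipliers
therefore drop out of the trace
\be
\label{trace}
\beta\,\Tr(W^{\rm T}GWG')=\sum_{i<j}J_{ij}(G_{ij}+G'_{ij})(\zeta_i-\zeta_j)^2
\le2\Gamma .
\ee

By equation (\ref{DF}), $H$ is at most the diagonal matrix with entries
$T+2s_i$. So $\beta G$ is at least the inverse of this matrix, and equation
(\ref{trace}) implies
\be
\sum_i\frac{(WG'W^{\rm T})_{ii}}{T+2s_i}\le2\Gamma .
\ee
Since $G'$ is a Gram matrix of unit vectors, the triangle inequality gives
$|W_{ii}|\le(WG'W^{\rm T})_{ii}^{1/2}+\sum_{j\ne i}|W_{ij}|$. Hence
\be
W_{ii}^2\le2(WG'W^{\rm T})_{ii}+2s_i\sum_j|J_{ij}|(\zeta_i-\zeta_j)^2 .
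\ee
Dividing by $T+2s_i$ and summing gives at most $4\Gamma+2\Gamma$, which proves
the lemma.

Now take $B=B_{2R}(x)$. Let $\zeta$ equal one on $B_R(x)$ and fall linearly to
zero at the surface of $B$, so that $\av\,\Gamma\le CR^{d-2}$. For
$\Delta=F-F'$, equation (\ref{DF}) gives $D_i\Delta=\lambda_i-\lambda_i'$.
Therefore
\be
\label{dirichlet}
\sum_{i\in B_R(x)}\mathcal E_i(\Delta)\le C(d,p)\,(1+T)\,R^{d-2}.
\ee

\section{Domain Wall Free Energy}
We next prove theorem \ref{wall}. In the periodic system, let $S_r$ be the set
of bonds joining the layer $x_1=r$ to the layer $x_1=r+1$, for $r=1,\dots,L$.
Reversing two of these sets is a gauge transformation. So $F^{\rm AP}$ is
obtained by reversing any one of them, and the result does not depend on which.
It follows that $\Delta=F^{\rm P}-F^{\rm AP}$ is a translation invariant
function of the couplings, which changes sign when any one $S_r$ is reversed. It
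is square integrable, since $|\Delta|\le2\sum_{e\in S_1}|J_e|$.

Take $R=\lfloor L/8\rfloor$ and place the reversed layer outside $B_{2R}(0)$.
Equation (\ref{dirichlet}) and translation invariance give
$\mathcal E_i(\Delta)\le CL^{-2}$ at every site. By lemma \ref{gauge} and
equation (\ref{fine}),
\be
L\;\av\,\Delta^2\le CL^d\,n^m\bigl[L^{-2}+16^{-n}\bigr].
\ee
The choice $n=\lceil\log L\rceil$ proves the theorem.

\section{Uniqueness of the Bond Correlations}
It remains to prove theorem \ref{unique}. We will not use analyticity, and the
constants in this section depend only on $d$, $p$ and $T_0$. By the last
paragraph of section II and bounded convergence, a bound for $0<T\le T_0$ then
holds at $T=0$ as well.

Let $\Delta=F-F'$ and $\delta=R^{-2/(m+2)}$. Equation (\ref{crude}) with
$\epsilon=t_0\delta$, together with equation (\ref{dirichlet}) and the
Cauchy-Schwarz inequality, gives
\be
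\label{small}
\frac1{|B_R(x)|}\sum_{i\in B_R(x)}\av\,|\Delta-\Delta^{(i)}|\le C\delta .
\ee
We use convexity to turn this into a bound on the derivatives of $\Delta$.

Let $e$ be a bond in $B_R(x)$ with endpoint $i$, and fix all couplings other
than $t=J_e$. Then $G_e(t)=\partial F/\partial t$ is nondecreasing, with values
in $[-1,1]$. Let $0<\eta\le1/2$ and $t^-=(1-\eta)t$. The difference quotient of
$F$ between $t^-$ and $t$ differs from $G_e(t)$ by at most $|G_e(t)-G_e(t^-)|$.
Because $|t|p(t)$ is bounded, any given number lies between $t^-$ and $t$ with
probability at most $C\eta$. Integrating against the measure $dG_e$, whose mass
is at most two, we find
\be
\av\,|G_e(t)-G_e(t^-)|\le C\eta .
\ee
The same holds for the second system.

On the event $|t|>\eta$, the difference quotient of $\Delta$ has modulus at most
\be
\eta^{-2}\bigl(|\Delta(t)-\Delta^{(i)}|+|\Delta(t^-)-\Delta^{(i)}|\bigr).
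\ee
By equations (\ref{density}) and (\ref{tail}), the density of $t^-$ is at most
$Cp$, and the event $|t|\le\eta$ has probability at most $C\eta^\alpha$.
Altogether,
\be
\av\,|G_e-G_e'|\le C\eta^\alpha+C\eta^{-2}\,\av\,|\Delta-\Delta^{(i)}| .
\ee
Average over $e$, use equation (\ref{small}), and take $\eta=\delta^{1/3}/2$.
The result is $C\delta^{\alpha/3}=CR^{-\gamma}$, which is the first claim.

For the second claim, let $G_e^{L}$ refer to the periodic system which uses the
couplings from each site of $[-L/2,L/2)^d$ to its neighbors in the positive
directions. For each $z$ such that $e$ lies in $B_R(z)$, compute the correlation
on $e$ in the cube $B_{2R}(z)$ with free boundary conditions. Let $g_e^R$ be the
average of these numbers over $z$. The first claim and the translation
invariance of the periodic system give $\av|G_e^L-g_e^R|\le CR^{-\gamma}$ for
all large $L$. Since $g_e^R$ does not depend on $L$ and $R$ is arbitrary,
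$G_e^L$ is a Cauchy sequence in $L^1$. This proves theorem \ref{unique}.

\section{Conclusion}
For the coupling distributions considered here, the large $N$ short range spin
glass has no long range order at positive temperature, however large the
dimension. Long range order would make the correlations very sensitive to the
couplings, and the self-consistency equations do not allow that sensitivity.

Several questions are not settled. The vanishing of the condensate for exactly
Gaussian couplings in three dimensions would follow if the power of the
logarithm in theorem \ref{decay} could be lowered from six to one. Where we do
prove $q=0$, we have not shown that correlations decay exponentially. Theorems
\ref{decay} to \ref{wall} do not cover $T=0$, and the slower decay $R^{-0.58}$
measured in the two dimensional ground state \cite{ldy} suggests that theorem
\ref{decay} cannot hold uniformly in $T$. The proofs need a continuous
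distribution and do not apply to $\pm J$ couplings. They also depend on taking
$N\to\infty$ first, and make no statement about finite $N$. Finally, it would be
very interesting to prove that a condensate exists in high dimensions. By
theorem \ref{decay} it would be a condensate without long range order.

\section{Appendix A: Analytic Continuation in the Length of One Spin}
We prove lemma \ref{analytic}. In this appendix $G$ and $H$ denote the solution
at $s=0$. The couplings at general $s$ are $J+sA$, where
$A=e_i\omega^{\rm T}+\omega e_i^{\rm T}$ and $e_i$ is a coordinate vector. Let
$\|\cdot\|$ be the Hilbert-Schmidt norm on complex symmetric matrices, and put
$\hat A=G^{1/2}AG^{1/2}$. The columns of $G^{1/2}$ are unit vectors and
$\sum_j|\omega_j|=1$, so $\|\hat A\|\le2$.

Let $\Pi$ be the orthogonal projection onto the matrices $G^{1/2}aG^{1/2}$ with
$a$ diagonal. Then $\Pi Y=0$ exactly when $G^{1/2}YG^{1/2}$ has zero diagonal.
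For complex $s$ with $|s|<T/12$, consider the equation
\be
\label{fixed}
Y=\beta s\,(1-\Pi)\hat A-\Pi\bigl(Y^2(1-Y)^{-1}\bigr).
\ee
On the ball $\|Y\|\le1/4$, the right side has norm at most $1/6+1/12=1/4$. Its
Lipschitz constant there is at most $\sum_{r\ge2}r\,4^{1-r}=7/9$. So there is a
unique solution $Y(s)$ in this ball. It is a uniform limit of the iterates
starting from zero, and hence is holomorphic in $s$ and real for real $s$. Put
\be
G(s)=G^{1/2}(1-Y(s))^{-1}G^{1/2}.
\ee
The entries of this matrix have modulus at most $4/3$.

Applying $\Pi$ to equation (\ref{fixed}) gives $\Pi\bigl((1-Y)^{-1}-1\bigr)=0$,
so $G(s)$ has unit diagonal. Further, $Y-\beta s\hat A$ is in the range of
$\Pi$, so $TG(s)^{-1}$ differs from $H-sA$ by a diagonal matrix. For real $s$
the matrix $G(s)$ is positive definite. It is therefore the unique solution of
equation (\ref{selfcon}) for the couplings $J+sA$, and the lemma follows.

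\section{Appendix B: An Inequality in One Variable}
We prove lemma \ref{onesite}. Condition on $\omega$ and on all couplings not at
site $i$. The conditional density of $s>0$ is
\be
\rho(s)=Z^{-1}s^{m-1}\prod_{j=1}^{2d}w(s|\omega_j|).
\ee
The product is bounded above and below on $[0,t_0]$. It also satisfies equation
(\ref{tail}), because $\sum_j|\omega_j|=1$. So $Z$ is bounded above and below,
uniformly in $\omega$. Fix $0<s_0\le t_0$. With constants depending only on $d$,
$p$ and $s_0$,
\be
\label{rho}
\rho(s)\ge c\,s^{m-1}\quad(s\le s_0),\qquad
\rho(s+u)\le Ce^{-cu}\rho(s)\quad(s\ge s_0,\ u\ge0).
\ee
Write $f'=\partial_sf$, and let
\be
\mathcal E=\int_0^\infty\frac{s^2f'(s)^2}{1+s}\,\rho(s)\,ds .
\ee
The average of $\mathcal E$ over the conditioned variables is $\mathcal E_i(f)$.

We first show that, for $0<\epsilon\le s_0$,
\be
\label{basic}
\int_0^\infty(f(s)-f(0))^2\rho(s)\,ds\le
C\epsilon^2\sup_{[0,\epsilon]}f'^2+C\epsilon^{-m}\mathcal E .
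\ee
On $[0,\epsilon]$ the variation of $f$ is at most
$\epsilon\sup_{[0,\epsilon]}|f'|$. For $\epsilon\le s\le s_0$, the
Cauchy-Schwarz inequality gives
\be
(f(s)-f(\epsilon))^2\le\int_\epsilon^{s_0}\frac{dt}{t^{m+1}}
\int_\epsilon^{s_0}t^{m+1}f'(t)^2dt\le C\epsilon^{-m}\mathcal E .
\ee
For $s\ge s_0$, equation (\ref{rho}) gives
\be
|f(s)-f(s_0)|\sqrt{\rho(s)}\le
C\int_{s_0}^se^{-c(s-t)}|f'(t)|\sqrt{\rho(t)}\,dt .
\ee
Young's convolution inequality then yields the Hardy inequality
$\int_{s_0}^\infty(f-f(s_0))^2\rho\,ds\le C\mathcal E$. These three estimates
prove equation (\ref{basic}). Part (a) of the lemma follows on taking $s_0=t_0$
and averaging.

For part (b), take $s_0=\min(t_0,T/96)$. Let $P$ be the Taylor polynomial of
$f'$ of degree $n$ about zero. By Cauchy's estimates, $|f'-P|\le M4^{-n}$ on
$[-s_0,s_0]$. Since $f'^2$ is even,
\be
\label{poly}
\int_{-s_0}^{s_0}|s|^{m+1}P(s)^2ds\le C\bigl[\mathcal E+M^2\,16^{-n}\bigr].
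\ee

Let $U(\theta)=P(s_0\sin\theta)\cos\theta$, and let $U_*$ be the maximum of
$|U|$. Bernstein's inequality states that the derivative of a trigonometric
polynomial of degree at most $n+1$ is bounded by $n+1$ times its maximum
modulus. So $|U|\ge U_*/2$ on an interval of length $1/(n+1)$. On any such
interval the integral of $|\sin\theta|^{m+1}$ is at least $cn^{-m-2}$. Using
$\cos^2\theta\le|\cos\theta|$ and changing variables, we obtain
\be
c\,n^{-m-2}U_*^2\le\int_{-\pi}^{\pi}|\sin\theta|^{m+1}U(\theta)^2d\theta
\le C\int_{-s_0}^{s_0}|s|^{m+1}P(s)^2ds .
\ee
On $[0,s_0/2]$ we have $P^2\le\frac43U_*^2$. With equation (\ref{poly}), this
gives
\be
\sup_{[0,s_0/2]}f'^2\le Cn^{m+2}\bigl[\mathcal E+M^2\,16^{-n}\bigr].
\ee
Insert this in equation (\ref{basic}) with $\epsilon=s_0/2n$, and average over
the conditioned variables. The result is equation (\ref{fine}).

\end{document}
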